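\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\opint}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ran}{ran}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sh}{\hat{\mathcal{S}}}

\title{Learning Regions of Attraction via Recurrent Sets\\
in the Presence of Other Limit Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when recurrence certifies that a set lies in the region of attraction (ROA) of an equilibrium. Shen, Bichuch and Mallada proved that it does if the set contains no other $\omega$-limit point. We remove this hypothesis by also testing the truncations of the set by a randomly tilted norm, at a random sampling period. The test asks for no strict decrease and no decay rate. For a compact set with no equilibrium on its boundary, it almost surely characterizes containment in the ROA, whatever cycles, tori, chaotic sets or nondegenerate equilibria the system has. The only obstruction is an equilibrium whose Jacobian lies in an explicit class of singular matrices, and we show that this class cannot be reduced. As a consequence, learning from counter-examples converges almost surely to a subset of the ROA for every system with negative divergence, among others. For ellipsoidal approximations, the number of counter-examples needed to enter the ROA is logarithmic in the inverse step size, where the earlier bound was linear.
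\end{abstract}

\section{Introduction}

The region of attraction (ROA) of an equilibrium describes the disturbances from which a nonlinear system recovers \cite{Khalil}. It can rarely be written down, so one looks for inner approximations, often with only a simulator at hand. Shen, Bichuch and Mallada \cite{SBM} proposed to use \emph{recurrent} sets, which trajectories may leave as long as they come back. Recurrence is convenient because one finite trajectory can refute a bound on the return time.

Their guarantees assume that the equilibrium is the only $\omega$-limit point in the search region. This assumption is not tested by the samples. It also excludes the saddles and periodic orbits that typically make up the skeleton of the ROA boundary. We show that a randomized recurrence test detects such limit sets by itself, and we determine which linearizations can escape it.

\subsubsection*{Related Work}

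\textit{Exact and inexact models:}
If the vector field is known, one can compute Lyapunov functions \cite{GH} or describe the boundary of the ROA through stable manifolds \cite{CHW}. Partial knowledge can be combined with data through Gaussian processes \cite{BMSK} or Lipschitz bounds \cite{TLJ}.

\textit{Recurrent sets:}
By \cite[Cor.~2]{SBM}, a compact neighborhood of an asymptotically stable equilibrium that contains no other $\omega$-limit point is recurrent exactly when it lies in the ROA. Under the same hypothesis on the initial set, \cite[Thms.~8 and~9]{SBM} give almost sure convergence of a learning algorithm. Their bound on the number of counter-examples is of order $1/\varepsilon$, where $\varepsilon$ is the step size.

\textit{Recurrent functions:}
Finite-time decrease conditions appear in \cite{AP,Kar}. The work closest to ours is that of Siegelmann, Paganini and Mallada \cite{SPM}, which extends \cite{SSPM}. It considers functions $V$ such that each trajectory returns, in bounded time, to a value at most its initial one. This non-strict condition yields stability \cite[Thm.~1]{SPM}. Attraction is obtained from a strict inequality at every point other than the equilibrium \cite[Thm.~2]{SPM}, or from a prescribed decay rate \cite[Thm.~3]{SPM}. A strict inequality can fail on a null set only, which random samples miss, and a prescribed rate rejects systems that converge more slowly. We obtain attraction from the non-strict condition, whose violations form a relatively open set.

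\subsubsection*{Contributions}
\begin{itemize}
\item We characterize the compact subsets of the ROA by recurrence, with the hypothesis on limit sets replaced by a condition on equilibria only (Theorem~\ref{thm:main}). This contains \cite[Cor.~2]{SBM} as a special case. For generic parameters, it also upgrades the sampled form of \cite[Thm.~1]{SPM} from stability to asymptotic stability on the whole set (Corollary~\ref{cor:stab}).
\item We show that, up to similarity, each Jacobian that we exclude occurs in a system for which the characterization fails (Theorem~\ref{thm:sharp}).
\item We prove almost sure convergence for spheres, polyhedra and their unions when the search region contains other limit sets (Theorem~\ref{thm:as}).
\item For ellipsoids, we prove that $d\log_2(1/\varepsilon)+O(1)$ counter-examples suffice to enter the ROA in dimension $d$. If there is no other equilibrium, we give explicit bounds, independent of $\varepsilon$, on both counter-examples and samples (Theorem~\ref{thm:count}).
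\end{itemize}

\subsubsection*{Organization}
Section~\ref{sec:form} describes the setting. Section~\ref{sec:rec} proves the characterization and its sharpness. Section~\ref{sec:learn} treats the algorithms, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} closes with open questions.

\section{Problem Formulation}\label{sec:form}

Let
\begin{equation}\label{eq:sys}
\dot x=f(x),\qquad f(0)=0,
\end{equation}
where $f:\mathbb R^d\to\mathbb R^d$ is $C^1$ and globally $L$-Lipschitz, with $L>0$. The flow $\phi(t,\cdot)$ is a $C^1$ diffeomorphism for each $t\in\mathbb R$. For $t\ge0$, Gr\"onwall's inequality gives
\begin{equation}\label{eq:gron}
e^{-Lt}\norm{x-y}\le\norm{\phi(t,x)-\phi(t,y)}\le e^{Lt}\norm{x-y}.
\end{equation}
The norm is Euclidean and $\B_r:=\{x:\norm x\le r\}$. Given a sampling period $\tau_s>0$, we write $x_n:=\phi(n\tau_s,x)$, and similarly for points with other names. The $\omega$-limit set $\Omega(x)$ of a point is closed and invariant, and $\Omega(f):=\bigcup_x\Omega(x)$.

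\subsection{Region of Attraction}

The ROA of the origin is $\A:=\{x:\lim_{t\to\infty}\phi(t,x)=0\}$. Both $\A$ and its complement are invariant.

\begin{assumption}\label{as:stable}
The origin is Lyapunov stable.
\end{assumption}

Under this assumption, $0\in\Omega(x)$ implies $x\in\A$. If $\Omega(x)$ meets $\A$, then it contains $0$, being closed and invariant, and so it equals $\{0\}$. Hence
\begin{equation}\label{eq:omegaA}
\Omega(f)\cap\A=\{0\}.
\end{equation}

\subsection{Types of Equilibria}

\begin{definition}[Visible and Silent Equilibria]\label{def:types}
A real square matrix $J$ is \emph{visible} if at least one of the following holds:
\begin{enumerate}
\item[(V1)] $J$ has a nonzero real eigenvalue;
\item[(V2)] $J$ has a non-real eigenvalue with nonpositive real part;
\item[(V3)] $\ker J^2\ne\ker J$.
\end{enumerate}
It is \emph{silent} if it is singular and not visible. An equilibrium $p$ is visible or silent if $Df(p)$ is. Any other equilibrium is a \emph{repelling focus}.
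\end{definition}

Thus $J$ is silent when $0$ is a semisimple eigenvalue and all other eigenvalues are non-real with positive real part. A silent matrix is either zero or has positive trace, and for $d\le2$ it is zero. In particular, a system with negative divergence has no silent equilibrium.

At a repelling focus, all eigenvalues are non-real with positive real part. Repelling foci are therefore isolated equilibria, and there are at most countably many.

\section{Recurrent Sets}\label{sec:rec}

\begin{definition}[Recurrence \cite{SBM}]
A set $\R$ is \emph{recurrent} if each trajectory starting in $\R$ is in $\R$ at arbitrarily large times. It is \emph{$k$-recurrent} if each $x\in\R$ has $x_n\in\R$ for some $n\in\{1,\dots,k\}$.
\end{definition}

By iteration, a $k$-recurrent set is recurrent. For $\theta\in\B_{1/2}$, define the tilted norm
\[
V(x)=V_\theta(x):=\norm x+\theta^Tx .
\]
It is positively homogeneous and $\frac32$-Lipschitz, and $\frac12\norm x\le V(x)\le\frac32\norm x$. Its sublevel sets are ellipsoids with a focus at the origin. For a compact set $\R$, define its \emph{truncations} and its set of \emph{counter-examples} by
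\[
\R_r:=\{x\in\R:V(x)\le r\},\qquad
\C_k(\R):=\{x\in\R:x_n\notin\R_{V(x)}\text{ for }n=1,\dots,k\}.
\]
The set $\C_k(\R)$ is relatively open in $\R$. It is empty exactly when all truncations are $k$-recurrent. Below, ``almost every $(\theta,\tau_s)$'' refers to Lebesgue measure on $\B_{1/2}\times(0,\infty)$. The exceptional set may depend on $f$ and $\R$.

We first show that the tilt makes minimizers unique. The following is a version of Jensen's lemma \cite[Lemma~A.3]{CIL}, with the constants needed in Section~\ref{sec:learn}.

\begin{lemma}\label{lem:tilt}
Let $K\subseteq\B_D$ be nonempty and compact, $0<\sigma\le\frac12$ and $0<\kappa<\sigma/D$. Let $G$ be the set of $\theta\in\B_\sigma$ for which some $q\in K$ satisfies
\begin{equation}\label{eq:growth}
V_\theta(y)\ge V_\theta(q)+\tfrac\kappa2\norm{y-q}^2\qquad\text{for all }y\in K.
\end{equation}
Then $\vol G\ge(1-d\kappa D/\sigma)\vol\B_\sigma$. In particular, $V_\theta$ has a unique minimizer on $K$ for almost every $\theta$.
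\end{lemma}

\begin{proof}
The set $G$ is compact. For $\theta\in G$, the point $q=q(\theta)$ in \eqref{eq:growth} is the unique minimizer. Put $\Psi(\theta):=\theta+\kappa q(\theta)$. Take $\theta,\theta'\in G$ with minimizers $q,q'$. Adding the two instances of \eqref{eq:growth} gives $(\theta-\theta')^T(q-q')\le-\kappa\norm{q-q'}^2$, so
\[
\norm{\Psi(\theta)-\Psi(\theta')}^2\le\norm{\theta-\theta'}^2-\kappa^2\norm{q-q'}^2 .
\]
Thus $\Psi$ is $1$-Lipschitz and does not increase volume.

Given $\eta\in\B_{\sigma-\kappa D}$, let $q$ minimize $V_\eta(y)-\frac\kappa2\norm y^2$ on $K$, and put $\theta:=\eta-\kappa q\in\B_\sigma$. For $y\in K$,
\[
V_\theta(y)-V_\theta(q)\ge\tfrac\kappa2(\norm y^2-\norm q^2)-\kappa q^T(y-q)=\tfrac\kappa2\norm{y-q}^2 .
\]
So $\theta\in G$ and $\Psi(\theta)=\eta$. Hence $\vol G\ge(1-\kappa D/\sigma)^d\vol\B_\sigma$, and Bernoulli's inequality gives the bound. For the last claim, take $\sigma=\frac12$ and let $\kappa\to0$.
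\end{proof}

An equilibrium is never a counter-example, but a visible one has counter-examples next to it.

\begin{lemma}\label{lem:visible}
Let $p\ne0$ be a visible equilibrium. For almost every $(\theta,\tau_s)$ and every $k$, there are a closed ball $U$ of positive radius and $s_0>0$ such that
\[
V(x_n)>V(x)\qquad\text{whenever }x\in p+sU,\quad 0<s\le s_0,\quad 1\le n\le k.
\]
In particular, $p\in\cl\C_k(\R)$ if $p\in\opint\R$.
\end{lemma}

\begin{proof}
Let $J:=Df(p)$ and $g:=\nabla V(p)=p/\norm p+\theta$. We look for $v\in\mathbb R^d$ such that $H(t):=g^T(e^{tJ}-I)v$ is positive at every $t=n\tau_s$, $n\ge1$. In each case below, $w$ is chosen independently of $\theta$, so the condition on $g$ fails only for $\theta$ in a proper affine subspace.

Under (V1), let $w$ be a real eigenvector with eigenvalue $\lambda\ne0$. If $g^Tw\ne0$, take $v=\pm w$ with $\lambda g^Tv>0$. Then $H(t)=(e^{\lambda t}-1)g^Tv>0$.

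Under (V2), let $w$ be a complex eigenvector with eigenvalue $\alpha+i\omega$, where $\alpha\le0$ and $\omega\ne0$. If $g^Tw\ne0$, take $v=-\operatorname{Re}(w/g^Tw)$. Then $H(t)=1-e^{\alpha t}\cos\omega t$. This is positive at every $n\tau_s$ when $\omega\tau_s/\pi$ is irrational.

Under (V3), let $Jw\ne0=J^2w$. If $g^TJw\ne0$, take $v=\pm w$ with $g^TJv>0$. Then $H(t)=t\,g^TJv>0$.

The function $x\mapsto V(x_n)-V(x)$ vanishes at $p$, where its derivative is $g^T(e^{n\tau_sJ}-I)$. For $n\le k$, these linear forms have a positive lower bound on a small closed ball $U$ around $v$. The claim follows by first-order expansion.
\end{proof}

We can now treat an arbitrary limit set. As in the proof of \cite[Thm.~2]{SPM}, we minimize $V$ over $\Omega(x)\cap\R$. That proof uses strict decrease at the minimizer. We use instead that the minimizer is unique and is never sampled again.

\begin{theorem}\label{thm:detect}
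Let $\R$ be a compact recurrent set with no equilibrium on $\partial\R$. Suppose that $x\in\R$ is not a repelling focus, and that $\Omega(x)\cap\R$ contains neither the origin nor a silent equilibrium. Then, for almost every $(\theta,\tau_s)$, some point of $\Omega(x)\cap\R$ lies in $\cl\C_k(\R)$ for every $k$.
\end{theorem}

\begin{proof}
The set $K:=\Omega(x)\cap\R$ is compact, and it is nonempty because $\R$ is compact and recurrent.

It contains no repelling focus $p$. Indeed, $p\ne x$, and $p$ is stable in reversed time. So the backward orbits from some neighborhood of $p$ all avoid $x$, and the forward orbit of $x$ never enters this neighborhood. Any equilibrium in $K$ is therefore nonzero, visible and interior to $\R$. If there is one, Lemma~\ref{lem:visible} proves the theorem.

Suppose that there is none. By Lemma~\ref{lem:tilt}, for almost every $\theta$ the function $V$ has a unique minimizer $q$ on $K$. Since $q$ is not an equilibrium, the set $\{t>0:\phi(t,q)=q\}$ is at most countable. Hence, for all but countably many $\tau_s$,
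\begin{equation}\label{eq:noreturn}
q_n\ne q\qquad\text{for all }n\ge1 .
\end{equation}
For each $n$, the pairs $(\theta,\tau_s)$ for which some minimizer satisfies $q_n=q$ form a closed set. So Fubini's theorem shows that \eqref{eq:noreturn} holds for almost every pair.

Each $q_n$ lies in $\Omega(x)$. Either $q_n\notin\R$, or $q_n\in K\setminus\{q\}$ and $V(q_n)>V(q)$. Thus $q\in\C_k(\R)$ for every $k$.
\end{proof}

Theorem~\ref{thm:detect} says nothing about repelling foci. They are handled by the familiar fact that the ROA of a point has no holes.

\begin{lemma}\label{lem:holes}
Under Assumption~\ref{as:stable}, every closed ball $Q$ with $\partial Q\subseteq\A$ lies in $\A$.
\end{lemma}

\begin{proof}
Let $\eta>0$. Choose an open neighborhood of $0$ whose forward orbits stay in $\B_\eta$. Every trajectory from $\partial Q$ enters it, so by compactness $\phi(t,\partial Q)\subseteq\B_\eta$ for all large $t$. Since $\phi(t,\cdot)$ is a homeomorphism of $\mathbb R^d$, the boundary of $\phi(t,Q)$ is $\phi(t,\partial Q)$. The norm attains its maximum over a compact set on the boundary. Hence $\phi(t,Q)\subseteq\B_\eta$ for all large $t$.
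\end{proof}

This leads to our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:stable} hold and let $\R$ be compact, with $0\in\opint\R$. Suppose that $\partial\R$ contains no equilibrium and that $\R\setminus\{0\}$ contains no silent equilibrium. Then, for almost every $(\theta,\tau_s)$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\R\subseteq\A$.
\item[(b)] For each $a>0$ there is a $k$ such that $\R_r$ is $k$-recurrent for all $r\ge a$.
\item[(c)] $\R$ is recurrent, and each nonzero point of $\Omega(f)\cap\R$ lies outside $\cl\C_k(\R)$ for some $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\implies$(b): The set $\R_a$ is a neighborhood of $0$. So the open sets $\{x:x_n\in\opint\R_a\}$, $n\ge1$, cover $\R$, and for some $k$ the first $k$ of them do. Since $\R_a\subseteq\R_r$ for $r\ge a$, this gives (b).

(b)$\implies$(c): For large $r$ we have $\R_r=\R$, so $\R$ is recurrent. Given $y\ne0$, apply (b) with $a=V(y)/2$. Then $\C_k(\R)$ misses $\{V\ge a\}$, which is a neighborhood of $y$.

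(c)$\implies$(a): Suppose that $\R$ is recurrent and $\R\not\subseteq\A$. Neither property depends on $(\theta,\tau_s)$. We show that (c) fails for almost every pair.

We claim that some $x\in\R\setminus\A$ is not a repelling focus. Otherwise $\R\setminus\A$ is at most countable and lies in $\opint\R$. Around one of its points we can then choose a closed ball $Q\subseteq\R$ whose boundary misses $\R\setminus\A$. This contradicts Lemma~\ref{lem:holes}.

Since $x\notin\A$, stability gives $0\notin\Omega(x)$. Theorem~\ref{thm:detect} now shows that (c) fails.
\end{proof}

If $\Omega(f)\cap\R=\{0\}$, the hypotheses on equilibria hold automatically and (c) says only that $\R$ is recurrent. The equivalence of (a) and (c) is then \cite[Cor.~2]{SBM}. Condition (b) does not mention $\Omega(f)$ at all. When one value of $k$ serves all truncations, even stability need not be assumed.

\begin{corollary}\label{cor:stab}
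Let $\R$ be as in Theorem~\ref{thm:main}, but drop Assumption~\ref{as:stable}. For almost every $(\theta,\tau_s)$, if $\C_k(\R)$ is empty for some $k$, then the origin is asymptotically stable and $\R\subseteq\A$. If $\R=\cl\opint\R$, it is enough that $\C_k(\R)$ has zero volume.
\end{corollary}

\begin{proof}
For $r>0$, the set $\R_r$ is a $k$-recurrent neighborhood of $0$ inside $\B_{2r}$. By \eqref{eq:gron}, its trajectories have norm at most $2re^{Lk\tau_s}$. So the origin is stable, as in \cite[Thm.~1]{SPM}, and Theorem~\ref{thm:main} applies. If $\R=\cl\opint\R$, a relatively open subset of zero volume is empty.
\end{proof}

\begin{remark}
The proofs so far are unchanged if the term $\norm x$ in $V$ is replaced by any continuous $W$ that is differentiable away from $0$ and satisfies $W(0)=0$ and $W(x)\ge\norm x$.
\end{remark}

We next show that no similarity class of silent matrices can be allowed in Theorem~\ref{thm:main}. We need a form of the classical oscillation property of linear recurrences without positive roots.

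\begin{lemma}\label{lem:hull}
Let $M$ be a real matrix whose eigenvalues all have modulus greater than one and lie off the positive real axis. Then $I$ and $-I$ are convex combinations of finitely many powers $M^n$, $n\ge1$.
\end{lemma}

\begin{proof}
Let $E$ be the real span of these powers. Since $M$ is invertible, $ME=E$ and $I\in E$. We show that their convex hull is all of $E$.

If it is not, there are a nonzero linear functional $\ell$ on $E$ and a constant $c$ with $\ell(M^n)+c\ge0$ for all $n\ge1$. The function $F(z):=\sum_{n\ge1}\ell(M^n)z^n$ is rational, and its poles are reciprocals of eigenvalues of $M$. It has a pole, since otherwise $\ell$ would vanish on $M^NE=E$ for large $N$. So the power series of $F(z)+cz/(1-z)$ has nonnegative coefficients and a radius of convergence $z_0\in(0,1)$. By Pringsheim's theorem \cite[Thm.~IV.6]{FS}, such a series is singular at $z_0$. Then $1/z_0$ is a positive eigenvalue of $M$, a contradiction.
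\end{proof}

\begin{theorem}\label{thm:sharp}
Let $J$ be a silent $d\times d$ matrix. There is a smooth system \eqref{eq:sys} whose only equilibria are the exponentially stable origin and a unit vector $p$, with $Df(p)$ similar to $J$, that has the following property. For a set of pairs $(\theta,\tau_s)$ of positive measure, $\C_k(\B_2)$ is empty for some $k$. For these pairs, $\R=\B_2$ satisfies (b) and (c), but not (a).
\end{theorem}

\begin{proof}
We have $\mathbb R^d=\ker J\oplus\ran J$. After a similarity, we may take this sum to be orthogonal. Choose a unit vector $p\in\ker J$, so that $Jp=0$ and $p^TJ=0$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ near $p$, and supported in $p+\B_{1/2}$. Define
\[
\psi(x):=\frac{\norm{x-p}^2}{1+\norm{x-p}^2},\qquad
f(x):=-(1+5\norm J)\,\psi(x)\,x+\chi(x)Jx .
\]
This field is globally Lipschitz and vanishes at $0$ and $p$. Moreover, $Df(p)=J$, and $Df(0)$ is a negative multiple of $I$. On the support of $\chi$,
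\[
|x^TJx|=|(x-p)^TJ(x-p)|\le\norm J\norm{x-p}^2\le5\norm J\,\psi(x)\norm x^2 .
\]
Hence $x^Tf(x)\le-\psi(x)\norm x^2$ everywhere. So there is no other equilibrium, and the norm does not increase along trajectories. Applying \eqref{eq:gron} at both equilibria gives $\psi(\phi(t,x))\norm{\phi(t,x)}\ge e^{-3Lt}\psi(x)\norm x$. Integrating over one sampling period, we obtain
\begin{equation}\label{eq:drop}
\norm{x_n}\le\norm x-c_1\psi(x)\norm x\quad(n\ge1),\qquad c_1:=\tau_se^{-3L\tau_s}.
\end{equation}

For all but countably many $\tau_s$, Lemma~\ref{lem:hull} applies to the restriction of $e^{\tau_sJ}$ to $\ran J$. On $\ker J$ this map is the identity. So there are $\alpha_1,\dots,\alpha_k\ge0$ with sum one such that $\sum_n\alpha_ne^{n\tau_sJ}=I$. (If $J=0$, take $k=1$.) The smooth map $\Phi(x):=\sum_n\alpha_nx_n-x$ satisfies $\Phi(0)=\Phi(p)=0$ and $D\Phi(p)=0$. Therefore $\norm{\Phi(x)}\le c_2\psi(x)\norm x$ on $\B_2$, for some $c_2>0$. Together with \eqref{eq:drop}, this gives
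\[
\sum_n\alpha_nV(x_n)-V(x)\le(c_2\norm\theta-c_1)\,\psi(x)\norm x\qquad(x\in\B_2).
\]
If $\norm\theta\le c_1/c_2$, some $n\le k$ has $V(x_n)\le V(x)$. Also $x_n\in\B_2$, so $\C_k(\B_2)$ is empty.

For each $k$, the pairs with $\C_k(\B_2)=\emptyset$ form a closed set. For almost every $\tau_s$, the union of these sets contains a ball of values of $\theta$. It therefore has positive measure. Finally, $p\in\B_2\setminus\A$.
\end{proof}

\section{Learning recurrent sets}\label{sec:learn}

In this section, as in \cite{SBM}, the origin is asymptotically stable and a radius $\delta>0$ with $\B_\delta\subseteq\A$ is given. In particular, $\A$ is open.

\paragraph{Algorithm Summary.}
We keep the sample-and-shrink scheme of \cite{SBM}, and add a random tilt and a random period. Fix $\sigma\in(0,\frac12]$ and $\tau>0$.

\begin{algorithm}[ht]
\caption{Learning a set with recurrent truncations}\label{alg}
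Draw $\theta\in\B_\sigma$ and $\tau_s\in[\tau,2\tau]$ uniformly and independently\;
Choose the initial set $\Sh$\;
\While{$\Sh$ has positive volume}{
Draw $x$ uniformly from $\Sh$\;
\If{$x$ is a counter-example}{Shrink $\Sh$ so that it excludes $x$\;}}
\end{algorithm}

\subsection{Classification of sample points}

The algorithm treats $x\in\Sh$ as a counter-example if
\begin{equation}\label{eq:test}
x\in\C_k(\Sh)\qquad\text{and}\qquad x_0,\dots,x_k\notin\B_\delta .
\end{equation}
A simulation can stop at the first return to $\Sh$ at which $V$ has not increased. It does not have to reach $\B_\delta$ or to show any prescribed progress.

\subsection{Construction of set approximations}

\subsubsection*{Spheres, polyhedra and their unions}
The families of \cite{SBM} can be written as
\begin{equation}\label{eq:family}
\Sh=\bigcup_{j=1}^h\{x:g_l(x-z_j)\le b_{jl}\text{ for }l=1,\dots,\nu\},
\end{equation}
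with fixed centers $z_j$ and $z_1=0$. For spheres, $\nu=1$ and $g_1=\norm\cdot$. For polyhedra, $g_l(x)=a_l^Tx$ with unit vectors $a_l$. We assume that $\max_lg_l(x)\ge\norm x/\gamma$ for all $x$, with some $\gamma\ge1$.

Fix $\bar b>0$ and a step $\varepsilon>0$. Draw $u\in(0,\varepsilon)$ uniformly, independently of $(\theta,\tau_s)$, and start every $b_{jl}$ at $\bar b-u$. A counter-example $x$ updates each piece $j$ that contains it. For an index $l$ maximizing $g_l(x-z_j)$, we lower $b_{jl}$ to the largest element of $\bar b-u+\varepsilon\mathbb Z$ that is smaller than $g_l(x-z_j)$. A piece is deleted when one of its parameters becomes nonpositive. If some $b_{1l}\le\delta$, we double $k$ and restore the initial set. Thus every set in use is the closure of its interior and is a neighborhood of $0$.

\subsubsection*{Ellipsoids}
We can also take $\Sh=\{V\le b\}$. We start at $b_0:=(1-\sigma)\bar b$, so that $\Sh\subseteq\B_{\bar b}$. We keep $k$ fixed, and a counter-example $x$ triggers the update
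\begin{equation}\label{eq:update}
b\leftarrow V(x)-\varepsilon .
\end{equation}
If $v\le b_0$ and every point of $\{V\le v\}$ reaches $\B_\delta$ within $k$ steps, then no such point satisfies \eqref{eq:test}. So $b$ never falls below $v-\varepsilon$.

\subsection{Convergence guarantee}

Fix $r_0>0$ with $\B_{r_0}\subseteq\A$. By compactness, there is $\bar k\ge1$ such that each point of $\B_{r_0}$ reaches $\B_\delta$ within $\bar k$ steps.

\begin{theorem}\label{thm:as}
Run Algorithm~\ref{alg} on the family \eqref{eq:family}, with $0<\varepsilon\le\min\{\bar b,r_0/\gamma\}-\delta$. Suppose that the set \eqref{eq:family} with all $b_{jl}=\bar b$ contains no nonzero silent equilibrium. Then there are at most
\[
h\nu\lceil\bar b/\varepsilon\rceil\,(1+\lceil\log_2\bar k\rceil)
\]
counter-examples, and almost surely the final set satisfies $\B_\delta\subseteq\Sh^*\subseteq\A$.
\end{theorem}

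\begin{proof}
Each counter-example lowers some parameter by at least $\varepsilon$. So there are at most $h\nu\lceil\bar b/\varepsilon\rceil$ of them for each value of $k$. Once $k\ge\bar k$, every counter-example has norm greater than $r_0$. An updated $b_{1l}$ then exceeds $r_0/\gamma-\varepsilon\ge\delta$, and there is no further restart. This proves the bound and the first inclusion.

Each set that the algorithm can use has the form $\Sh=\{\Gamma\le-u\}$, where
\[
\Gamma(x)=\min_j\max_l\big(g_l(x-z_j)-\bar b+\varepsilon i_{jl}\big).
\]
Here the $i_{jl}$ are integers and $j$ ranges over the remaining pieces. There are countably many such functions. Almost surely, for each of them, $-u$ is neither a value of $\Gamma$ at a repelling focus nor the infimum of $\Gamma$ over the nonzero visible equilibria. Fix such a $u$ and a set $\Sh\not\subseteq\A$ that the algorithm can use.

We claim that, for almost every $(\theta,\tau_s)$, some $q\notin\A$ lies in $\cl\C_k(\Sh)$ for every $k$. If $\Sh$ contains a nonzero visible equilibrium, then by the choice of $u$ it contains one in its interior, and Lemma~\ref{lem:visible} applies. Otherwise $\partial\Sh$ contains no equilibrium. If $\Sh$ is recurrent, the claim then follows from Theorem~\ref{thm:main} and \eqref{eq:omegaA}. If $\Sh$ is not recurrent, some trajectory starting in $\Sh$ eventually stays outside it. This trajectory is not in $\A$, and its last sample in $\Sh$ belongs to every $\C_k(\Sh)$. This proves the claim.

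The orbit of $q$ avoids the closed set $\B_\delta$, and so do the first $k+1$ samples of nearby points. The points satisfying \eqref{eq:test} therefore form a nonempty relatively open subset of $\Sh$, which has positive volume. This volume is a measurable function of $(u,\theta,\tau_s)$. By Fubini's theorem and countability, it is almost surely positive for all $k$ and all usable sets $\Sh\not\subseteq\A$ at once. The algorithm almost surely leaves each such set. Hence $\Sh^*\subseteq\A$.
\end{proof}

\begin{remark}
The output can cover any given compact set $Q\subseteq\A$. Choose $\varepsilon\le\bar b/2$ as in the theorem and so small that $Q+\B_{2\gamma\varepsilon}\subseteq\A$. Include among the centers an $\varepsilon$-net of $Q$ made of points of $Q$. Start with $k$ so large that $Q+\B_{2\gamma\varepsilon}$ reaches $\B_\delta$ within $k$ steps. The parameters at these centers never fall below $\varepsilon$, so $Q\subseteq\Sh^*$.
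\end{remark}

\subsection{Bound on the number of updates}

The count in Theorem~\ref{thm:as} has the same order as in \cite{SBM}. For ellipsoids we can do better, because all counter-examples come from one fixed set. Each update then removes at least half of its remaining volume on average, as in pure adaptive search \cite{ZS}.

\begin{theorem}\label{thm:count}
Run Algorithm~\ref{alg} with the update \eqref{eq:update} and any $k\ge1$, and let $\beta\in(0,1)$.
\begin{enumerate}
\item[(i)] Suppose that $\B_{\bar b}\setminus\{0\}$ contains at most countably many equilibria, none of them silent. For almost every $(\theta,\tau_s)$ there is a constant $c$, independent of $\varepsilon\in(0,1]$ and $\beta$, such that with probability at least $1-\beta$ the inclusion $\Sh\subseteq\A$ holds after at most
\[
d\log_2(1/\varepsilon)+\log_2(1/\beta)+c
\]
counter-examples.
\item[(ii)] Suppose that $0$ is the only equilibrium in $\B_{\bar b}$ and that $\B_{2\delta}\subseteq\A$. Let $m>0$ be a lower bound for $\norm f$ on the compact set $\B_{\bar b}\setminus\A$, and put
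\[
s:=\frac{\beta m\tau}{16k(1+L\tau)},\qquad
\rho:=\left(\frac{\beta\sigma s^2e^{-2Lk\tau}}{192\,d\,\bar b^2}\right)^d .
\]
Let $\varepsilon\ge0$. With probability at least $1-4\beta$ over $\theta$, $\tau_s$ and the samples, $\Sh\subseteq\A$ holds either initially, or after at most $\lceil\log_2(1/(\rho\beta))\rceil$ counter-examples and at most $\lceil\rho^{-1}\ln(1/\beta)\rceil$ samples.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $v^*:=\inf_{x\notin\A}V(x)$. This infimum is attained when it is finite, and $\{V\le b\}\subseteq\A$ exactly when $b<v^*$. There is nothing to prove for tilts with $v^*>b_0$. For the others, $v^*$ is attained at a point $q\in\B_{\bar b}$. This point also minimizes $V$ on $K:=\B_{3\bar b}\setminus\A$, and
\begin{equation}\label{eq:far}
V(y)>v^*+\bar b/2\qquad\text{for }y\notin\B_{3\bar b}.
\end{equation}

\emph{Step 1: halving.} The counter-examples in $\Sh$ are the points of $\Sh$ in the open set
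\[
\C:=\{x:x_0,\dots,x_k\notin\B_\delta,\ V(x_n)>V(x)\text{ for }n=1,\dots,k\}.
\]
Put $w(v):=\vol(\C\cap\{V<v\})$. Let $v_j$ be the value of $V$ at the $j$th counter-example, and let $M_j:=w(v_j)$. Set $M_j:=0$ if there is no $j$th counter-example, and $M_0:=w(b_0)$.

Given the past, the next counter-example is uniform on $\C\cap\Sh$, if this set has positive volume. That volume is at most $M_j$. Level sets of $V$ are null, so $\mathbb E[M_{j+1}\mid\text{past}]=\frac12\vol(\C\cap\Sh)\le M_j/2$. If $\Sh\not\subseteq\A$ after the $j$th update, then $v_j\ge v^*+\varepsilon$. Markov's inequality gives, for fixed $(\theta,\tau_s)$,
\begin{equation}\label{eq:halve}
\mathbb P(\text{the $j$th update occurs and leaves }\Sh\not\subseteq\A)\le\frac{2^{-j}\vol\B_{\bar b}}{w(v^*+\varepsilon)} .
\end{equation}

\emph{Step 2: proof of (i).} We first show that, for almost every $\theta$, the point $q$ is not a repelling focus. Let $p$ be a repelling focus and $J:=Df(p)$. By Lemma~\ref{lem:holes}, there are points $y^{(i)}\notin\A$, different from $p$, that converge to $p$. Along a subsequence, the directions of $y^{(i)}-p$ converge to a unit vector $\xi$, which does not depend on $\theta$.

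If $q=p$, then $V(\phi(t,y^{(i)}))\ge V(p)$. Hence $g^Te^{tJ}\xi\ge0$ for all $t\ge0$, where $g=p/\norm p+\theta$. Lemma~\ref{lem:hull} applies to $e^{tJ}$ for a suitable $t>0$ and gives $\pm g^T\xi\ge0$. This confines $\theta$ to a hyperplane. We discard these countably many hyperplanes. We also discard those on which an equilibrium in $\B_{\bar b}$ has $V=b_0$.

Suppose that $q$ is not an equilibrium. The argument for \eqref{eq:noreturn}, together with \eqref{eq:far}, gives $q\in\C$ outside a null set of pairs. Since $\C$ is open and $V$ is homogeneous, $w(v^*)>0$.

Otherwise $q$ is one of countably many visible equilibria, and $v^*<b_0$. Outside a null set of pairs, Lemma~\ref{lem:visible} gives a ball $U$ with $q+tU\subseteq\C$ for all small $t>0$. On $q+tU$ we have $V\le v^*+O(t)$.

In both cases there is $c'>0$ with $w(v^*+\eta)\ge c'\eta^d$ for all $\eta\in(0,1]$, and $w(b_0)>0$. An update produces $b=v^*$ with probability zero. So, almost surely, updates continue as long as $\Sh\not\subseteq\A$. Part (i) now follows from \eqref{eq:halve}.

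\emph{Step 3: a gap at the minimizer.} Assume the hypotheses of (ii). Put $\kappa:=\beta\sigma/(3d\bar b)$. By Lemma~\ref{lem:tilt}, \eqref{eq:growth} holds on $K$ except with probability $\beta$. Since $m\le\norm{f(q)}\le L\norm q$, we have
\begin{equation}\label{eq:small}
16s\le m/L\le\norm q\le\bar b,\qquad \kappa s\le1 .
\end{equation}

Next we bound the time that the orbit of $q$ spends near $q$, using an elementary relative of Yorke's bound on periods \cite{Yorke}. For any $y$ we have $\norm{\phi(t,y)-y}\le\norm{f(y)}(e^{Lt}-1)/L$. Integrating the resulting bound on $\norm{f(\phi(t,y))-f(y)}$ gives, for $0\le t\le1/L$,
\[
\norm{\phi(t,y)-y-tf(y)}\le\norm{f(y)}\frac{e^{Lt}-1-Lt}{L}\le\tfrac34t\norm{f(y)} .
\]
If $\norm{y-q}\le s$, then $\norm{f(y)}\ge m/2$, so $\norm{\phi(t,y)-y}\ge tm/8$ for these $t$. It follows that $Z:=\{t:\norm{\phi(t,q)-q}\le s\}$ meets each interval of length $1/L$ in a set of diameter at most $16s/m$.

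Given $\theta$, the time $n\tau_s$ is uniform on an interval of length $n\tau$. Hence
\[
\mathbb P(n\tau_s\in Z\mid\theta)\le\frac{16s}{m}\cdot\frac{1+Ln\tau}{n\tau}\le\frac\beta k .
\]
Thus, except with total probability $2\beta$, we have both \eqref{eq:growth} and $\norm{q_n-q}>s$ for $n=1,\dots,k$. Since $q_n\notin\A$, the bounds \eqref{eq:growth}, \eqref{eq:far} and \eqref{eq:small} then give
\[
V(q_n)\ge V(q)+\kappa s^2/2\qquad(n=1,\dots,k).
\]

\emph{Step 4: proof of (ii).} Put $\zeta:=\kappa s^2e^{-2Lk\tau}/8$ and let $\norm{x-q}\le\zeta$. By \eqref{eq:gron}, $\norm{x_n-q_n}\le\kappa s^2/8\le s$ for $n=0,\dots,k$. Therefore
\[
V(x_n)-V(x)\ge\kappa s^2/2-3\kappa s^2/8>0\qquad(n=1,\dots,k).
\]
For $n=0,\dots,k$, the inequality $V(q_n)\ge V(q)$ gives $\norm{q_n}\ge\norm q/3>2s$. Hence $\norm{x_n}\ge\norm{q_n}/2>\delta$, because $q_n\notin\B_{2\delta}$. So $q+\B_\zeta\subseteq\C$.

The point $q':=(1-\zeta/(2\norm q))q$ satisfies $V(q')\le v^*-\zeta/4$. The ball $q'+\B_{\zeta/8}$ therefore lies in $\C\cap\{V<v^*\}$, and
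\[
w(v^*)\ge\vol\B_{\zeta/8}=\rho\vol\B_{\bar b}.
\]
While $\Sh\not\subseteq\A$, each sample falls in this ball with probability at least $\rho$, and such a sample makes $b<v^*$. So the bound on samples fails with probability at most $\beta$. By \eqref{eq:halve}, the same is true of the bound on counter-examples.
\end{proof}

\begin{remark}
This gain cannot be obtained by a sharper analysis of the sphere algorithm of \cite{SBM}. A counter-example $x$ for that algorithm at radius $b$ has $\norm{x_1}>b$, so $\norm x\ge b-L\tau_s\bar b$ by \eqref{eq:gron}. The new radius is $\norm x-\varepsilon$. If the complement of $\A$ is at distance $r^*<\bar b$ from the origin, that algorithm therefore needs at least
\[
\frac{\bar b-r^*}{\varepsilon+L\tau_s\bar b}
\]
counter-examples before its interior lies in $\A$. Fix such a system satisfying the hypotheses of (ii), fix $\sigma$, $\beta$ and the horizon $k\tau$, and let $\varepsilon=\tau\to0$. This lower bound has order $1/\tau$, while our bound on counter-examples is $O(\log(1/\tau))$.
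\end{remark}

\section{Examples}\label{sec:ex}

\emph{Systems that are covered.}
A polynomial field becomes globally Lipschitz after multiplication by a suitable positive smooth function equal to $1$ on a large ball. This does not change its orbits, and we make this modification tacitly.

The benchmark of \cite{SBM} is $\ddot y=-y+y^3/3-\dot y$. It has saddles at $(\pm\sqrt3,0)$, so the hypothesis of \cite[Thm.~8]{SBM} fails for initial radii $\bar b\ge\sqrt3$. Its divergence is $-1$, so the hypotheses on equilibria in Theorems~\ref{thm:as} and~\ref{thm:count}(i) hold for every $\bar b$. The same is true around any asymptotically stable equilibrium of the Lorenz system, whether or not a chaotic attractor coexists with it. Theorem~\ref{thm:count}(ii) covers the time-reversed Van der Pol oscillator, even when the search region contains its periodic orbit.

\emph{Both random choices are needed.}
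In polar coordinates, consider
\[
\dot r=-r\left(\frac{1-r^2}{1+r^2}\right)^2,\qquad\dot\varphi=1 .
\]
The origin is the only equilibrium and $\A$ is the open unit disk. The set $\R=\B_2$ is positively invariant, so recurrence of $\R$ alone does not imply $\R\subseteq\A$. If $\theta=0$, then $\C_1(\R)$ is empty for every $\tau_s$. If $\tau_s=2\pi$, then $x_1$ lies on the segment from $0$ to $x$, and $\C_1(\R)$ is empty for every $\theta$. In particular, all truncations are recurrent in continuous time for every $\theta$, so sampling is essential in Theorem~\ref{thm:main}(b).

\emph{The boundary condition is needed.}
For $\dot x=-\sin\pi x$ and $\R=[-1,1]$, no equilibrium is silent and every truncation is positively invariant. However, $\pm1\notin\A$.

\section{Conclusions and future work}\label{sec:concl}

With a random tilt and a random sampling period, recurrence certifies containment in the ROA even when the search region contains other limit sets. Apart from equilibria on the boundary, only silent equilibria can mislead the test, and each silent Jacobian does so in some system.

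Our logarithmic bound is proved for ellipsoids, and it counts the updates until containment, not until the last update. The explicit sample bound is exponential in the dimension and in the horizon. It remains open whether the logarithmic bound extends to unions of polyhedra, and whether the test tolerates measurement noise.

\end{document}
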